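# Exact Input-Delay Limits for Incremental Stabilization of a Class of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much input delay is compatible with a finite incremental $L_2$ gain when plant and delay are known exactly and any causal controller is allowed. The plants have a minimum-phase control channel and one scalar nonlinearity, whose slope is bounded above but not below. The nonlinearity and the disturbance enter together and directly drive the nonlinearity's argument. Suppose the impulse response of this channel, at maximal slope, rises monotonically from 1 to 2 in time $\theta^*$. Then a finite incremental gain from disturbance to state and control is achievable if and only if the delay is less than $\theta^*$. Below the limit a linear predictor suffices, and we determine the optimal output gain within a factor of four. The limit is $\ln 2$ for $\dot x=x-x^3+u(t-\theta)+d$, and $0.5404\ldots$ for the jet-engine surge model used by Wang and Manchester, taken on its whole state space. For the same plants, a finite gain about any one given reference is achievable at every delay.

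## I. Introduction

Wang and Manchester [1] combined contraction analysis [2] with integral quadratic constraints (IQCs) [3] to verify two kinds of performance. A *global* $L_2$ gain compares every solution with one reference trajectory. An *incremental* $L_2$ gain compares every solution with every other. Their example is a jet engine with an uncertain input delay, where the certified global gain rises from 0.93 to 546.3 as the delay bound grows to 0.16. Other sufficient conditions for nonlinear loops with delay appear in [4], [5]. Such tests do not say how much could be gained from a better multiplier, metric or controller.

Delay compensation suggests that there might be no limit. Predictor feedback stabilizes a stabilizable linear plant under any known input delay [6], [7], and the method extends to broad classes of forward complete nonlinear plants [8]–[10]. The closest known limitations all involve missing information. The delay is unknown in [11], and the nonlinearity is unknown in [12]–[14]. In [15] the plant switches unpredictably between linear modes. That paper gives sufficient conditions and points out that some restriction on the modes is unavoidable.

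This paper shows that incremental gain has a delay limit even when the plant and delay are known and the whole past is measured. Under Assumptions 1–3 below, we find the limit exactly (Theorem 6). If $g$ is the impulse response at maximal slope, the limit is the first solution of
$$g(\theta^*)=2 .$$
When the control channel has no finite zeros, the supremal incremental convergence rate at delay $\theta<\theta^*$ is $\theta^{-1}\ln(2/g(\theta))$. A finite global gain remains achievable for every delay (Proposition 7), so the two notions in [1] lead to synthesis problems with different answers. We know of no earlier exact limit of this kind.

Several ingredients are borrowed. The use of external inputs to impose a time-varying slope is known from the incremental analysis of Lur'e systems [16]. The observation that a controller can at best aim halfway between two possible outcomes is standard in [12], [13]. Our controller is the predictor of [6], [7], and we analyze it by a Razumikhin-type argument [17]. The new steps are a lower bound that applies to arbitrary controllers for a known plant, and a tuning of the predictor that meets this bound.

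Section II gives the definitions. Section III derives differential dynamics for an arbitrary controller and a general obstruction. Section IV proves the exact limit, and Section V treats the jet engine.

## II. Background

### A. Notation

The norm of $L_2[0,T]$ is $\|\cdot\|_T$, and $L_{2e}$ is the space of signals for which it is finite for all $T$. The prefix $\Delta$ denotes the difference between two solutions, $*$ denotes causal convolution, and $\rho(\cdot)$ is the spectral radius. The letter $c$ denotes constants that may change from line to line.

### B. Controllers and Incremental Gain

Consider the plant
$$\dot x=Ax+E\big(f(y)+d\big)+B\nu,\qquad y=Cx,\qquad \nu(t)=u(t-\theta), \tag{1}$$
where $x\in\mathbb R^n$, the map $f:\mathbb R^m\to\mathbb R^m$ is $C^1$, and $CE=I$. We set $u=0$ at negative times. Unless stated otherwise, $\theta>0$ and $x(0)=0$.

A *controller* is any map $d\mapsto u$ between $L_{2e}$ spaces such that, for every $T$, the restriction of $u$ to $[0,T]$ depends only on that of $d$. Every well-posed deterministic feedback defines such a map. The feedback may be nonlinear, time-varying or infinite-dimensional.

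**Definition 1.** A controller is *incrementally stabilizing with rate* $\lambda\ge0$ if solutions exist for all $d\in L_{2e}$ and there is $\Gamma$ such that
$$\|e^{\lambda t}(\Delta x,\Delta\nu)\|_T\le\Gamma\,\|e^{\lambda t}\Delta d\|_T \tag{2}$$
for all $T$ and all pairs of disturbances. Its *output gain* $\alpha$ is the least constant for which this holds with $\Delta y$ on the left. When no rate is mentioned, $\lambda=0$. For $\lambda=0$, the infimum of $\alpha$ over such controllers is denoted by $\alpha^*(\theta)$.

For $\lambda=0$, this is the incremental gain of [1] with performance output $(x,\nu)$ and equal initial states. Our lower bounds need only this weak form. The controller we construct also handles unequal initial states.

## III. Differential Dynamics under an Arbitrary Controller

Since $CE=I$, the disturbance can steer $y$ and hence select the Jacobian of the plant. The controller cannot react to this selection for $\theta$ time units. The following lemma makes this precise without assuming that the controller is differentiable.

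A *schedule* is a right-continuous step function $p:[0,\infty)\to\mathbb R^m$ with finitely many jumps on bounded intervals.

**Lemma 1.** *Suppose a controller satisfies Definition 1. Then each pair $(p,\delta_d)$ of a schedule and a signal in $L_{2e}$ can be assigned a signal $\delta_\nu\in L_{2e}$ with the following properties.*

*(i) $\delta_\nu=0$ on $[0,\theta]$. If two pairs agree on $[0,T)$, their signals $\delta_\nu$ agree on $[0,T+\theta]$.*

*(ii) The solution of*
$$\dot\delta_x=\big(A+\lambda I+E\,Df(p(t))\,C\big)\delta_x+E\delta_d+B\delta_\nu,\qquad\delta_x(0)=0, \tag{3}$$
*with $\delta_y=C\delta_x$, satisfies $\|(\delta_x,\delta_\nu)\|_T\le\Gamma\|\delta_d\|_T$ and $\|\delta_y\|_T\le\alpha\|\delta_d\|_T$ for all $T$.*

*Proof.* Extend $p$ by zero to negative times and put $p^k(t)=k\int_{t-1/k}^tp$ for $k=1,2,\ldots$. Define $x$ and $d^k$ by
$$\dot x=(I-EC)(Ax+B\nu)+E\dot p^k,\qquad d^k=\dot p^k-C(Ax+B\nu)-f(p^k),$$
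where $\nu$ is the controller's delayed response to $d^k$. These equations can be solved on successive intervals of length $\theta$, since $\nu$ on each interval is fixed by earlier values of $d^k$. They give the solution of (1) with disturbance $d^k$, and its output is $y=p^k$. The signal $d^k$ depends causally on $p$.

Compare this solution with the one for $d^k+k^{-1}e^{-\lambda t}\delta_d$, and set
$$(\delta_x^k,\delta_\nu^k)=ke^{\lambda t}(\Delta x,\Delta\nu).$$
These signals satisfy (i) and the bounds in (ii). They satisfy (3) with the term $Df(p)C\delta^k_x$ replaced by
$$w^k=ke^{\lambda t}\big[f(p^k+k^{-1}e^{-\lambda t}C\delta_x^k)-f(p^k)\big].$$

Fix $T$ and a compact convex neighbourhood $U$ of the convex hull of $\{0\}\cup p([0,T])$. Until the perturbed output leaves $U$, we have $|w^k|\le c|\delta_x^k|$. Up to that time, (2) and Gronwall's inequality bound $|\delta_x^k|$ independently of $k$. The perturbed output is therefore within $O(1/k)$ of $p^k$, and for large $k$ it stays in $U$ on $[0,T]$. Since $p^k\to p$ almost everywhere, bounded convergence gives
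$$w^k-Df(p)C\delta_x^k\to0\quad\text{in }L_2[0,T].$$

Choose one free ultrafilter on the positive integers, to be used for all pairs $(p,\delta_d)$. Let $\delta_\nu$ be the weak limit of the bounded sequence $\delta_\nu^k$ along it, in each $L_2[0,T]$. This limit preserves (i). The solution map of (3) is bounded and linear on $L_2[0,T]$, so $\delta_x^k$ converges weakly to $\delta_x$ along the same ultrafilter. Weak lower semicontinuity of the norm gives (ii). ∎

Two different Jacobians can already rule out every controller.

**Proposition 2.** *Let $A_j=A+E\,Df(p_j)\,C$ for two points $p_0,p_1$. Suppose $0<h\le\tau$, $\tau+h\le\theta$, and*
$$M=\big(e^{A_0h}-e^{A_1h}\big)e^{A_0(\tau-h)}$$
*has $\rho(M)\ge2$. Then no controller is incrementally stabilizing.*

*Proof.* Suppose one exists, and apply Lemma 1. Put $W(s)=e^{A_0s}-e^{A_1s}$, and let $\ell$ be a left eigenvector of $M$ whose eigenvalue has modulus at least 2.

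The reachable subspace of $(A_0,E)$ is invariant under $A_0$ and $A_1$. It therefore contains the range of
$$W(h)=\int_0^he^{A_1(h-s)}(A_0-A_1)e^{A_0s}\,ds .$$
Choose a real vector $a$ with $\ell M^2a\ne0$. Then $\bar x=e^{A_0(\tau-h)}Ma$ is reachable and $\ell W(h)\bar x\neq0$. On $[0,\tau)$, take $p=p_0$ and use $\delta_d$ to steer $\delta_x$ to $\bar x$. Set $\delta_d=0$ afterwards.

Let $t_i=i\tau$. On each window $[t_i,t_{i+1})$ with $i\ge1$, allow two moves: use $p_0$ throughout, or use $p_1$ for time $h$ and then $p_0$. Given the earlier moves, the two resulting states at $t_i+h$ differ by
$$D_i=W(h)\delta_x(t_i)+\int_0^hW(h-s)B\delta_\nu(t_i+s)\,ds. \tag{4}$$
In particular, $D_1=W(h)\bar x$.

The two states at $t_{i+1}$ differ by $e^{A_0(\tau-h)}D_i$. By Lemma 1(i), both moves give the same $\delta_\nu$ up to $t_{i+1}+h$. Hence the two possible values of $D_{i+1}$ differ by $MD_i$, and one of them satisfies $|\ell D_{i+1}|\ge|\ell D_i|$. Always choose that move.

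By Lemma 1(ii) and (3), the signals $\delta_x$, $\delta_\nu$ and $\dot\delta_x$ lie in $L_2[0,\infty)$. Thus (4) gives $D_i\to0$, which contradicts $|\ell D_i|\ge|\ell D_1|>0$. ∎

**Corollary 3.** *Let $m=1$. If $f$ is not affine and $Ce^{A_0t}E$ is unbounded on $t\geq 0$ for some $p_0$, then no controller is incrementally stabilizing once $\theta$ is large enough.*

*Proof.* Choose $p_1$ with $f'(p_1)\ne f'(p_0)$. The matrices $V$ for which $\operatorname{tr}(Ve^{A_0t})$ is bounded form a closed subspace. It does not contain $A_0-A_1=\lim_{h\to0}W(h)/h$, so it does not contain $W(h)$ for some $h>0$. For that $h$, the trace of $M$ is unbounded in $\tau$, and hence so is $\rho(M)$. ∎

For $m=2$ the limit can be zero. Let $J$ be rotation by $\pi/2$ and consider
$$\dot x=x+\ln(1+|x|^2)Jx+\nu+d .$$
The symmetric part of the Jacobian is at most $2I$, so $u=-3x$ makes the delay-free plant contracting. At $p_0=0$ we have $A_0=I$. At $p_1=(R,0)$, the matrix $A_1-I$ has eigenvalues $\pm i\omega$, where $\omega\to\infty$ as $R\to\infty$. Taking $\tau=h=\pi/\omega$ gives $M=2e^hI$. Proposition 2 therefore excludes every positive delay.

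## IV. The Exact Delay Limit

### A. Problem Statement

From now on $u$, $y$ and $d$ are scalar.

**Assumption 1.** $b:=\sup f'<\infty$ and $\inf f'=-\infty$.

**Assumption 2.** The polynomial $N(s)=C\operatorname{adj}(sI-A)B$ is nonzero, and all its roots have negative real part.

Define
$$A_b=A+bEC,\qquad g(t)=Ce^{A_bt}E,\qquad g_\lambda(t)=e^{\lambda t}g(t).$$
Note that $g(0)=1$.

**Assumption 3.** The function $g$ reaches 2, first at time $\theta^*$, and is nondecreasing on $[0,\theta^*]$.

Assumption 1 holds for every polynomial of odd degree at least three with negative leading coefficient. It makes (1) one-sided Lipschitz in the norm $(|Cx|^2+|(I-EC)x|^2)^{1/2}$, and hence forward complete. Assumption 2 says that the control channel is minimum phase. For fixed $A,C,E$, Assumption 3 holds whenever $b$ is large enough, since $g(t/b)\to e^t$ in $C^1$ on bounded intervals.

### B. A Lower Bound for All Controllers

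A brief visit to a point of very negative slope resets $\delta_y$ to zero. The two outcomes, with and without a reset, then separate by the factor $g(\theta)$ before the control can respond.

**Proposition 4.** *Let Assumption 1 hold, let $0<\tau\le\theta$, and suppose $g\ge0$ on $[0,\tau]$. If a controller is incrementally stabilizing with rate $\lambda$ and output gain $\alpha$, then*
$$g_\lambda(\tau)<2\qquad\text{and}\qquad\alpha\ge\frac{\int_0^\tau g_\lambda^2}{2-g_\lambda(\tau)} .$$

*Proof.* Apply Lemma 1. Write $G=g_\lambda$, $S=\int_0^\tau G^2$ and $t_i=i\tau$. Fix an integer $L\geq1$ and $\eta\in(0,\tau)$. Choose $p_0,p_1$ with
$$f'(p_0)\ge b-\eta,\qquad f'(p_1)\le-\eta^{-2}.$$
Let $Y_i=\delta_y(t_i)$, and let $\varepsilon_i$ be its sign, with $\varepsilon_i=1$ if $Y_i=0$. On each window $[t_i,t_{i+1})$ with $0\le i<L$, allow two moves.

- *Grow:* use $p_0$ throughout, with $\delta_d(t_i+s)=\varepsilon_iG(\tau-s)$.
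- *Reset:* use $p_1$ for time $\eta$ and then $p_0$, with $\delta_d(t_i+s)=-\varepsilon_iG(\tau-s)$.

After $t_L$, take $p=p_0$ and $\delta_d=0$. There are $2^L$ sequences of moves. All error terms below refer to $\eta\to0$ with $L$ fixed, and are uniform over these sequences.

Every sequence has $\|\delta_d\|^2_{t_L}=LS$. Hence $w=(A+\lambda I)\delta_x+E\delta_d+B\delta_\nu$ is bounded in $L_2$ independently of $\eta$. Equation (3) splits as
$$\dot\delta_y=f'(p)\delta_y+Cw,\qquad (I-EC)\dot\delta_x=(I-EC)w .$$
Since $f'\le b$, the signal $\delta_y$ is uniformly bounded on $[0,t_L]$. During $[t_i,t_i+\eta]$, the component $(I-EC)\delta_x$ changes by $O(\sqrt\eta)$. At the end of this interval, $\delta_y=Y_i+O(\sqrt\eta)$ under the first move and $\delta_y=O(\sqrt\eta)$ under the second. Given the earlier moves, the two states at $t_i+\eta$ thus differ by $EY_i+O(\sqrt\eta)$.

On the rest of the window both moves have the same Jacobian and, by Lemma 1(i), the same $\delta_\nu$. Uniformly for $s\in[\eta,\tau]$, their outputs at $t_i+s$ therefore differ by
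$$\varepsilon_i\Big(|Y_i|G(s)+2\int_0^sG(s-r)G(\tau-r)\,dr\Big)+o(1).$$
Let $\mathbb E$ denote the average over all sequences. The mean of two absolute values is at least half the absolute difference, so
$$\mathbb E|\delta_y(t_i+s)|\ge\tfrac12G(s)\,\mathbb E|Y_i|+\int_0^sG(s-r)G(\tau-r)\,dr-o(1). \tag{5}$$
Taking $s=\tau$ and starting from $Y_0=0$ gives
$$\mathbb E|Y_i|\ge a_i-o(1),\qquad a_i:=S\sum_{j=0}^{i-1}\big(G(\tau)/2\big)^j .$$
Now drop the nonnegative integral in (5) and use Jensen's inequality:
$$\alpha^2LS\ \ge\ \mathbb E\|\delta_y\|_{t_L}^2\ \ge\ \frac S4\sum_{i<L}a_i^2-o(1).$$
Let $\eta\to0$ and then $L\to\infty$. This yields $\alpha\ge\frac12\lim_i a_i$. The right side is infinite if $G(\tau)\ge2$, and equals $S/(2-G(\tau))$ otherwise. ∎

### C. A Matching Linear Predictor

We predict with the maximal slope and place one closed-loop pole at $-\mu$. The others cancel the plant zeros or are fast.

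Let $q=n-\deg N$ be the relative degree and let $\beta=CA_b^{q-1}B\ne0$. For $\mu,\kappa>0$, define
$$\chi(s)=(s+\mu)(s+\mu+\kappa)^{q-1},\qquad F=-\beta^{-1}C\chi(A_b).$$
The controller is
$$u(t)=F\zeta(t),\qquad\zeta(t)=e^{A_b\theta}x(t)+\int_{t-\theta}^te^{A_b(t-s)}Bu(s)\,ds. \tag{6}$$

**Proposition 5.** *Suppose $f'\le b$, $\theta\ge0$ and $0\le\lambda<\mu$. Suppose $N$ is nonzero with all roots in $\operatorname{Re}s<-\lambda$, and*
$$\int_0^\theta|\dot g_\mu(t)|\,dt<1. \tag{7}$$
*Then for every sufficiently large $\kappa$ there are $c$ and $\lambda'>\lambda$ such that any two solutions of (1), (6), with arbitrary initial states, satisfy*
$$|\Delta x(t)|+|\Delta u(t)|\le ce^{-\lambda't}|\Delta x(0)|+c\int_0^te^{-\lambda'(t-s)}|\Delta d(s)|\,ds. \tag{8}$$
*In particular, (6) is incrementally stabilizing with rate $\lambda$. Its output gain satisfies*
$$\alpha\le\frac{1+\int_0^\theta e^{\lambda t}|\dot g+\mu g|\,dt+O(1/\kappa)}{\mu-\lambda}. \tag{9}$$

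*Proof.* Solutions exist for all time by the one-sided Lipschitz property and the method of steps.

*Step 1: the linear part.* Put $A_F=A_b+BF$. By the definition of $q$, we have $CA_F^j=CA_b^j$ for $j<q$, and then $C\chi(A_F)=0$. Output injection does not change $N$, and the determinant formula for a rank-one update gives
$$\det(sI-A_F)=\chi(s)N(s)/\beta .$$
Thus all eigenvalues of $A_F$ lie in $\operatorname{Re}s<-\lambda$.

Let $v=f(y)-by+d$. Differentiating (6) gives $\dot\zeta=A_F\zeta+e^{A_b\theta}Ev$. Consequently
$$x=Xx(0)+(XE)*v,\qquad X(t)=\begin{cases}e^{A_bt},&t\le\theta,\\ e^{A_F(t-\theta)}e^{A_b\theta},&t\ge\theta.\end{cases} \tag{10}$$
Since $C\chi(A_F)=0$, we have $|CX(t)|\le c_0e^{-\mu t}$ for some $c_0$.

Set $r=CXE$ and $H=\dot r+\mu r$. On $[0,\theta)$, the function $e^{\mu t}H$ equals $\dot g_\mu$. For $t>\theta$ it is annihilated by $(d/dt+\kappa)^{q-1}$. Its right derivatives at $\theta$ of order at most $q-2$ do not depend on $\kappa$. Hence, at time $\theta+t$, it equals
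$$e^{-\kappa t}\sum_{j\le q-2}c_jt^j,\qquad c_j=O(\kappa^j),$$
where the sum is empty if $q=1$. The integral of its absolute value is $O(1/\kappa)$. For large $\kappa$, (7) therefore gives
$$\sigma:=\int_0^\infty e^{\mu t}|H(t)|\,dt<1. \tag{11}$$

*Step 2: a maximum principle.* For two solutions, $\Delta v=-k(t)\Delta y+\Delta d$, where $k$ is continuous and nonnegative. Define $\xi$ by $\dot\xi+\mu\xi=\Delta v$ and $\xi(0)=0$. Integration by parts in (10), with $r(0)=1$, gives
$$\Delta y=\xi+H*\xi+CX\Delta x(0). \tag{12}$$
Thus $z=e^{\mu t}\xi$ satisfies
$$\dot z=-k(t)(z+w)+e^{\mu t}\Delta d,\qquad |w(t)|\le c_0|\Delta x(0)|+\sigma\max_{s\le t}|z(s)| .$$
We claim that
$$|z(t)|\le Z(t):=\frac{c_0|\Delta x(0)|}{1-\sigma}+\int_0^te^{\mu s}|\Delta d(s)|\,ds. \tag{13}$$
Otherwise, for some $\epsilon>0$ there is a first time $t_1>0$ at which $|z|-Z=\epsilon$. Since $Z$ is nondecreasing, $|w|\le Z+\sigma\epsilon$ on $[0,t_1]$. By continuity, $|z|>|w|$ on an interval ending at $t_1$.

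On that interval, the term $-k(z+w)$ cannot increase $|z|$, however large $k$ is. So $|z|-Z$ is nonincreasing there. This contradicts the choice of $t_1$ and proves (13).

*Step 3: the gains.* Integration by parts also gives
$$\Delta x=X\Delta x(0)+E\xi+\big((\dot X+\mu X)E\big)*\xi .$$
The same argument applies to $\Delta\zeta$, with $X$ replaced by $e^{A_Ft}e^{A_b\theta}$ and $E\xi$ by $e^{A_b\theta}E\xi$. All these kernels decay at an exponential rate greater than $\lambda$, so (13) implies (8). Young's inequality then gives (2). Applied to (12) and (13) with $\Delta x(0)=0$, it gives (9). ∎

### D. Incremental and Global Gain

The two propositions meet because a function that rises monotonically from 1 has total variation less than 1 exactly when it stays below 2.

**Theorem 6.** *Let Assumptions 1–3 hold.*

*(a) An incrementally stabilizing controller exists if and only if $\theta<\theta^*$.*

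*(b) Let $\theta<\theta^*$, and let $\lambda\ge0$ be such that all roots of $N$ lie in $\operatorname{Re}s<-\lambda$. Then rate $\lambda$ is achievable if and only if*
$$\lambda<\lambda^*(\theta):=\frac1\theta\ln\frac{2}{g(\theta)} .$$

*(c) For $\theta<\theta^*$,*
$$\frac{\theta}{2-g(\theta)}\le\frac{\int_0^\theta g^2}{2-g(\theta)}\le\alpha^*(\theta)\le\int_0^\theta g+\frac{g(\theta)}{\lambda^*(\theta)}\le\frac{4\theta}{2-g(\theta)} .$$

*Controllers of the form (6) suffice for the existence statements and for the upper bound.*

*Proof.* If $\theta\ge\theta^*$, Proposition 4 with $\tau=\theta^*$ excludes every controller.

Let $\theta<\theta^*$. Proposition 4 with $\tau=\theta$ gives necessity in (b). Together with $g\ge1$, it gives the lower bounds in (c).

For $\lambda<\mu<\lambda^*$, the function $g_\mu$ is nondecreasing on $[0,\theta]$. Hence
$$\int_0^\theta|\dot g_\mu|=e^{\mu\theta}g(\theta)-1<1 ,$$
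and Proposition 5 gives sufficiency in (a) and (b).

In (9), take $\lambda=0$, let $\kappa\to\infty$, and then let $\mu\uparrow\lambda^*$. The numerator tends to $g(\theta)+\lambda^*\int_0^\theta g$, which gives the first upper bound. By (7), this limit is at most 2. The last inequality follows from $\ln(2/g)\ge1-g/2$. ∎

For the scalar plant $\dot x=f(x)+u(t-\theta)+d$ under Assumption 1 with $b>0$, we have $g(t)=e^{bt}$. The theorem gives
$$\theta^*=\frac{\ln2}{b},\qquad\lambda^*(\theta)=\frac{\ln 2}{\theta}-b .$$

No delay limit applies to the global gain of [1]. The following uses the standard idea of sampled nonlinear prediction [9], and is included for comparison.

**Proposition 7.** *Let Assumptions 1 and 2 hold. For every $\theta>0$ there is $\Gamma$ with the following property. For each given solution $(x^\circ,\nu^\circ,d^\circ)$ of (1), some causal state feedback achieves*
$$\|(x-x^\circ,\nu-\nu^\circ)\|_T\le\Gamma\big(\|d-d^\circ\|_T+|x(0)-x^\circ(0)|\big)$$
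*for all $T$, $d$ and $x(0)$.*

*Proof.* Take $F$ from Proposition 5 with zero delay. By that proof, any two solutions of $\dot x=(A+BF)x+Ef(Cx)$ with a common forcing term converge at a uniform exponential rate. Choose $P\ge\theta$ so that their distance is at least halved in time $P$.

At $t_i=iP$, simulate (1) from $\hat x(t_i)=x(t_i)$ with disturbance $d^\circ$. Use the already committed input until $t_i+\theta$. On $[t_i+\theta,t_{i+1}+\theta)$ use $\nu=\nu^\circ+F(\hat x-x^\circ)$, and apply this same input to the plant.

Let $D_i$ be the $L_2$ norm of $d-d^\circ$ on $[t_i,t_{i+2}]$. The one-sided Lipschitz property gives $|x-\hat x|\le cD_i$ throughout the simulation. Hence $e_i=|(x-x^\circ)(t_i+\theta)|$ satisfies
$$e_{i+1}\le\tfrac12e_i+cD_i .$$
On $[t_i+\theta,t_{i+1}+\theta)$, the state and input errors are at most $c(e_i+D_i)$. On $[0,\theta]$, the state error is at most $c(|x(0)-x^\circ(0)|+D_0)$. Summing squares proves the bound for $T=\infty$. Causality gives it for finite $T$. ∎

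This controller knows the future of the reference, and therefore the Jacobian along it. An incremental bound must hold about all trajectories at once, including those whose future is not yet known.

## V. Illustrative Example

The jet-engine surge model in [1], with input delay, is
$$\dot\phi=-\psi-\tfrac32\phi^2-\tfrac12\phi^3+d,\qquad\dot\psi=\phi+u(t-\theta).$$
It has the form (1) with $x=(\phi,\psi)$, $y=\phi$ and $f'(\phi)=\frac32-\frac32(\phi+1)^2$. Thus $b=\frac32$, $N=-1$, and
$$A_b=\begin{bmatrix}3/2&-1\\1&0\end{bmatrix},\qquad g(t)=e^{3t/4}\Big(\cos\frac{\sqrt7\,t}4+\frac3{\sqrt7}\sin\frac{\sqrt7\,t}4\Big).$$
The derivative
$$\dot g(t)=e^{3t/4}\Big(\frac32\cos\frac{\sqrt7\,t}4+\frac1{2\sqrt7}\sin\frac{\sqrt7\,t}4\Big)$$
is positive on $[0,2]$. Also $g(0.540)\approx1.9991$ and $g(0.541)\approx2.0013$. All three assumptions hold, and the exact limit is
$$\theta^*=0.5404\ldots$$
Table I evaluates the formulas of Theorem 6, with the gain bounds rounded outward.

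**Table I.** Supremal rate and optimal incremental gain from $d$ to $\phi$.

| $\theta$ | 0.16 | 0.30 | 0.40 | 0.50 | $\ge\theta^*$ |
|---|---|---|---|---|---|
| $\lambda^*(\theta)$ | 2.91 | 0.94 | 0.40 | 0.09 | none |
| Lower bound on $\alpha^*$ | 0.27 | 0.95 | 2.45 | 11.9 | $\infty$ |
| Upper bound on $\alpha^*$ | 0.62 | 1.98 | 4.78 | 22.0 | $\infty$ |

For an explicit design, take $\theta=0.5$, $\mu=0.04$ and $\kappa=50$, so that $F=[\,78.3716,\ -51.58\,]$. Here $q=2$, and (11) reads
$$\sigma=g_\mu(\theta)-1+\dot g_\mu(\theta)/\kappa\approx0.996<1 .$$
Thus (6) satisfies (8) on the whole state space.

These numbers are not directly comparable with the table in [1]. That table concerns a fixed controller, an unknown delay, the region $|\phi|\le1$, and the global gain to $\phi+0.1u$. Our impossibility result does apply to any interval of unknown delays that contains $\theta^*$. Our construction needs the delay to be known.

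The exact limit relies on visits to large $|\phi|$, but a limit remains inside $|\phi|\le1$. In Proposition 2, take $p_0=-1$ and $p_1=1$, with slopes $3/2$ and $-9/2$. For $h=0.25$ and $\tau=0.85$,
$$\operatorname{tr}M\approx2.071,\qquad\det M\approx0.020,\qquad\rho(M)\approx2.06>2 .$$
The inequality persists when both points are moved slightly inward. The proof of Lemma 1 uses (2) only while both outputs remain in $U$, which can then be taken to be $[-1,1]$. So for $\theta\ge1.1$, no controller satisfies (2), even if it is required only for pairs of solutions with $|\phi|\le1$ on $[0,T]$.

## VI. Conclusion

Under Assumptions 1–3, incremental stabilization is possible exactly while the delay is shorter than the time in which the maximal-slope impulse response doubles. A linear predictor works for every shorter delay. From that time on, no choice of controller, metric or differential IQC can establish a finite incremental gain to state and control, although a finite global gain is still achievable. We have not determined the exact limit for bounded slopes, for a nonmonotone impulse response, or for an unknown delay.

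## References

[1] R. Wang and I. R. Manchester, "Robust contraction analysis of nonlinear systems via differential IQC," arXiv:1903.08806, 2019.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[3] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[4] H. Pfifer and P. Seiler, "An overview of integral quadratic constraints for delayed nonlinear and parameter-varying systems," arXiv:1504.02502, 2015.

[5] T. Chaffey, F. Forni, and R. Sepulchre, "Graphical nonlinear system analysis," arXiv:2107.11272, 2021.

[6] A. Manitius and A. Olbrot, "Finite spectrum assignment problem for systems with delays," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[7] Z. Artstein, "Linear systems with delayed controls: A reduction," *IEEE Trans. Autom. Control*, vol. 27, 1982.

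[8] M. Krstic, "Input delay compensation for forward complete and strict-feedforward nonlinear systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[9] I. Karafyllis and M. Krstic, "Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[10] X. Yu and W. Lin, "Compensation of input/output delays for retarded systems by sequential predictors: A Lyapunov–Halanay method," arXiv:2603.12439, 2026.

[11] R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[12] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[13] F. Xue and L. Guo, "On limitations of the sampled-data feedback for nonparametric dynamical systems," *J. Syst. Sci. Complex.*, vol. 15, 2002.

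[14] Z. Liu, "A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems," arXiv:2608.08028, 2026.

[15] A. Katsanikakis and N. Bekiaris-Liberis, "Input delay compensation for a class of switched linear systems via averaging exact predictor feedbacks," arXiv:2503.08446, 2025.

[16] V. Fromion, M. G. Safonov, and G. Scorletti, "Necessary and sufficient conditions for Lur'e system incremental stability," in *Proc. European Control Conference*, 2003.

[17] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.
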